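# The Meta-inductivist's Sum of Squares: A Short Proof of Schurz's Optimality Theorem

Claude

*Autonomous unpublished manuscript*

This article gives a one-paragraph proof of the main theorem of Schurz (2008): against $m$ competitors, and for any convex loss with values in $[0,1]$, the success rate of the weighted-average meta-inductivist after $n$ rounds is at most $\sqrt{m/n}$ below the best competitor's. The long-run clause follows in its one-sided form; its literal two-sided form is shown to be false. The proof uses no calculus and cites no regret bound. It is simpler than the derivation on which Schurz relies, but it is a minimal form of the classical regret-matching argument, and I do not claim that it is strictly simpler than the best known versions of that argument. It is also shown that for $m\ge 2$ freely chosen competitors the worst-case shortfall is asymptotically $\sqrt{(m-1)/n}$.

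**1. Introduction and Basic Notions.** Schurz (2008) answers Hume's problem by arguing that induction over prediction methods does as well in the long run as any of the finitely many methods it observes, whatever the world is like. The argument rests on his Theorem 4, which he proves by translating it into a result of learning theory. My question is how little is needed to prove it from the definitions.

Events $e_1,e_2,\ldots$ and predictions are numbers in $[0,1]$. A player $P$ who predicts $p_n(P)$ for round $n$ suffers a *loss* $l(p_n(P),e_n)\in[0,1]$ and earns the *score* $s_n(P):=1-l(p_n(P),e_n)$. The sum of $P$'s first $n$ scores is $a_n(P)$, with $a_0(P)=0$, and $P$'s *success rate* is $\mathrm{suc}_n(P):=a_n(P)/n$. The loss is *convex* if, for each event, the loss of a weighted average of predictions never exceeds the same weighted average of their losses. An example is the *natural* loss $|p-e|$.

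Section 2 reviews the known proofs and says where mine falls short of improving on them. Section 3 defines the strategy. Section 4 contains the whole proof of the main theorem, and Section 5 derives the version for binary predictions. Section 6, which is not needed for either, examines how much room is left for a cruder argument.

**2. The Known Proofs and Their Ingredients.** Schurz identifies his strategy with the polynomially weighted forecaster of exponent 2 and invokes Corollary 2.1 of Cesa-Bianchi and Lugosi (2006). That corollary comes from a general theorem on potential functions, proved by a second-order Taylor expansion, followed by an estimate using Hölder's inequality.

The same weights define the *regret matching* procedure of Hart and Mas-Colell (2000). A second proof therefore runs through the approachability theorem of Blackwell (1956), using projection onto the negative orthant (see Farina 2021).

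The shortest proofs that I know track the sum of the squared weights directly. A recent account for linear scores is Soleymani and Piliouras (2026, sec. 3.1). There the key inequality

$$\max(x+r,0)^2\le\bigl(\max(x,0)+r\bigr)^2$$

is obtained, in expanded form, from the Lipschitz continuity of a derivative.

My proof is of this third kind, and its idea goes back to Blackwell. It obtains the inequality by comparing two numbers, so no derivative or projection occurs. But this saving is small, and I remember the inequality being used as an elementary fact in the regret-matching literature. So I fall short of a proof strictly simpler than every known one.

**3. Prediction Games and Weighted Averages.** A *prediction game* consists of a sequence of events, competitors $P_1,\ldots,P_m$ ($m\geq 1$), and the weighted-average meta-inductivist wMI, who sees the competitors' predictions before making her own. No assumption is made about how events or competitors behave. In Schurz's games one competitor is the *object-inductivist*, who predicts the mean of the past events; I allow this but do not require it. Let $\mathrm{maxsuc}_n:=\max_i\mathrm{suc}_n(P_i)$.

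The *lead* and the *weight* of $P_i$ after round $n\ge0$ are

$$x_i(n):=a_n(P_i)-a_n(\mathrm{wMI}),\qquad w_i(n):=\max(x_i(n),0).$$

> **Definition.** Weighted-Average Strategy: If all $w_i(n)$ are zero, then $p_{n+1}(\mathrm{wMI}):=1/2$. Otherwise
> $$p_{n+1}(\mathrm{wMI}):=\frac{\sum_i w_i(n)\,p_{n+1}(P_i)}{\sum_i w_i(n)}.$$

Schurz weights by positive 'attractiveness', which is $w_i(n)/n$. The factor $1/n$ cancels, so this is exactly his strategy.

**4. The Optimality Theorem for Real-Valued Games.** Informally, a competitor can gain on wMI in a round, but the competitors cannot gain on weighted average. Hence squaring the weights produces no positive cross term. The following is Schurz's Theorem 4.

> **Theorem 1.** In every prediction game with $m$ competitors and a convex loss with values in $[0,1]$:
>
> 1.1. Long run: $\limsup_{n\to\infty}\,(\mathrm{maxsuc}_n-\mathrm{suc}_n(\mathrm{wMI}))\le0$.
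>
> 1.2. Short run: $\mathrm{suc}_n(\mathrm{wMI})\ge\mathrm{maxsuc}_n-\sqrt{m/n}$ for all $n\ge1$.

*Proof:* Consider a round that starts with leads $x_i$ and weights $w_i$, and let $r_i\in[-1,1]$ be $P_i$'s score minus wMI's score in it. By convexity, $\sum_i w_ir_i\le0$ (trivially so if all weights are zero). Each new weight $w_i'$ is either $0$ or satisfies $0<w_i'=x_i+r_i\le w_i+r_i$. Therefore

$$\sum_i w_i'^{\,2}\;\le\;\sum_i(w_i+r_i)^2\;=\;\sum_i w_i^2+2\sum_i w_ir_i+\sum_i r_i^2\;\le\;\sum_i w_i^2+m.\tag{1}$$

The weights start at zero, so after $n$ rounds their squares sum to at most $mn$, and no lead exceeds $\sqrt{mn}$. Dividing by $n$ gives 1.2, and letting $n\to\infty$ gives 1.1. QED

Schurz prints the long-run clause as '$\lim=0$' and infers it directly from the short-run bound. That inference yields 1.1, which is what his optimality argument needs. The limit is indeed $0$ if, from some time on, wMI is never strictly ahead of all her competitors. In general the printed equation is false, because she may stay ahead.

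For a counterexample, take the natural loss and let the events repeat the block $\tfrac12,\tfrac12,0$. Let the only competitor be the object-inductivist, with any first guess. While his lead is nonpositive, wMI predicts $\tfrac12$. In block $j=0,1,\ldots$ his lead then does not rise in the first round, falls by $j/(6j+2)$ in the second, and rises by only $j/(6j+4)$ in the third. By induction it never becomes positive. So wMI always predicts $\tfrac12$, and her success rate tends to $5/6$. His predictions tend to $\tfrac13$, and his success rate tends to $7/9$. The limit in question is thus $-1/18$.

**5. Collectives in Binary Games.** If events and predictions must be $0$ or $1$, wMI's averages are not admissible. Schurz replaces her by a collective of $k$ players. They compute the prediction $p$ that wMI would make. Then $[kp]$ of them predict $1$ and the rest predict $0$, where $[kp]$ is an integer nearest to $kp$.

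For this computation, extend the loss linearly: $l(p,e):=p\,l(1,e)+(1-p)\,l(0,e)$. For the natural loss, which Schurz's proof uses, this is just $|p-e|$. Let $\overline{\mathrm{suc}}_n$ be the collective's mean success rate. His Theorem 5, again read one-sidedly, follows by his own rounding argument.

> **Theorem 2.** In every binary game with $m$ competitors, losses in $[0,1]$, and such a collective of $k$ players:
>
> 2.1. Long run: $\limsup_{n\to\infty}\,(\mathrm{maxsuc}_n-\overline{\mathrm{suc}}_n)\le1/(2k)$.
>
> 2.2. Short run: $\overline{\mathrm{suc}}_n\ge\mathrm{maxsuc}_n-\sqrt{m/n}-1/(2k)$ for all $n\ge1$.

*Proof:* The collective's mean loss in a round is $l([kp]/k,e)$. The extended loss is linear in $p$ with slope in $[-1,1]$, so this differs from $l(p,e)$ by at most $1/(2k)$. Now apply Theorem 1. QED

**6. Cruder Arguments and Their Limitations.** One might hope to shorten the proof by exploiting slack in the bound, or by tracking something weaker than the sum of all the squared weights. The next two theorems show that there is little slack in either place. Their constructions choose the competitors freely, so the object-inductivist need not be among them.

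First, $m$ can be lowered to $m-1$ and no further. I recall the upper bound with $m-1$ from the analysis of randomized regret matching by Greenwald, Li, and Marks (2006). The version below covers convex losses and the default prediction $1/2$. I know of no source for the matching construction.

> **Theorem 3.** Let $m\ge2$.
>
> 3.1. Upper bound: Under the assumptions of Theorem 1, $\mathrm{maxsuc}_n-\mathrm{suc}_n(\mathrm{wMI})\le\sqrt{(m-1)/n}$ for all $n\ge1$.
>
> 3.2. Lower bound: There is a game with the natural loss and $m$ suitably chosen competitors in which $\sqrt n\,(\mathrm{maxsuc}_n-\mathrm{suc}_n(\mathrm{wMI}))\to\sqrt{m-1}$.

*Proof (Theorem 3.1):* It suffices to show that $\sum_i w_i^2$ grows by at most $m-1$ in each round.

Case 1, some weight is positive: Let $d_i$ be $P_i$'s score minus the weighted average of the competitors' scores. Then $\sum_i w_id_i=0$, and $r_i\le d_i$ by convexity. As in (1),

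$$\sum_i w_i'^{\,2}\le\sum_i(w_i+d_i)^2=\sum_i w_i^2+\sum_i d_i^2 .$$

Number the competitors so that $d_1\ge\cdots\ge d_m$. Since $d_1\ge0\ge d_m$, we have $d_1^2+d_m^2\le(d_1-d_m)^2\le1$. Each of the other $m-2$ squares is at most $1$.

Case 2, all weights are zero: For any $p\in[0,1]$, the prediction $\tfrac12$ is the midpoint of $p$ and $1-p$, so $l(\tfrac12,e)\le\tfrac12 l(p,e)+\tfrac12$. Hence every $r_i\le\tfrac12$, and $\sum_i w_i'^{\,2}\le m/4\le m-1$. QED

*Proof (Theorem 3.2):* Put $q:=m-1$ and let every event be $1$, so that scores equal predictions. In round 1, $P_1$ predicts $1$ and the other competitors predict $\tfrac12$. The leads become $(\tfrac12,0,\ldots,0)$.

From leads $(L,0,\ldots,0)$ with $L>0$, take the $h\in(0,1)$ with $qh^2=L(1-h)$ and play two rounds:

1. $P_1$ predicts $0$ and the others predict $h$. Then wMI predicts $0$, and the leads become $(L,h,\ldots,h)$.
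2. $P_1$ predicts $1$ and the others predict $0$. Then wMI predicts $L/(L+qh)=h$, and the leads become $(L+1-h,0,\ldots,0)$.

Repeat this cycle forever. Each cycle raises $L^2$ by

$$2L(1-h)+(1-h)^2=2qh^2+(1-h)^2\ge\tfrac12 .$$

So $L\to\infty$, whence $1-h=qh^2/L\to0$, and the increase per cycle tends to $2q$. As a cycle takes two rounds, $x_1(n)^2/n\to q$. All other leads stay in $[0,1]$, and the claim follows. QED

Second, the whole sum of squares can be turned into the squared lead of a single competitor. The proof uses a monotonicity property whose analogue for a variant of regret matching appears in Anagnostides et al. (2025, Lemma 3.8).

> **Theorem 4.** Suppose that $n$ rounds have been played with the natural loss, and that $N:=\sqrt{\sum_i w_i(n)^2}>0$. Then the further events and competitors' predictions can be chosen so that, $\lceil mN\rceil$ rounds later, some competitor has lead at least $N$.

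*Proof:* Let $P_1$ have the largest weight. From now on let every event be $1$, let $P_1$ predict $1$, and let the other competitors predict $0$. In each round wMI scores $w_1/\sum_i w_i\ge1/m$. So $P_1$'s lead does not fall and stays the largest, while every other lead falls by at least $1/m$. These leads were at most $N$, so after $\lceil mN\rceil$ rounds only $P_1$ has positive weight.

In each of these rounds $\sum_i w_ir_i=0$. Since $w_i^2=w_ix_i$,

$$\sum_i w_i^2=\sum_i w_i(x_i+r_i)\le\sum_i w_iw_i'\le\tfrac12\sum_i w_i^2+\tfrac12\sum_i w_i'^{\,2}.$$

The sum of squares therefore never falls, and at the end $w_1\ge N$. QED

Applying the mere statement of 1.2 to the continued game gives $N^2\le m(n+mN+1)$, and hence $N\le\sqrt{m(n+1)}+m^2$. So for the natural loss, any proof of 1.2 for arbitrary competitors also yields the estimate $N\le\sqrt{mn}$ of Section 4, up to an additive constant depending only on $m$.

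**7. Conclusions.** The mathematical part of the meta-inductive justification needs only three facts: averaging does not increase a convex loss, a lead never exceeds its weight, and two scores differ by at most $1$. Expanding a square does the rest. Theorems 3 and 4 show that this argument loses almost nothing, although they do not show that a simpler proof is impossible.

Inequality (1) also makes the assumptions easy to audit. Convexity disposes of the cross term, while bounded scores and finitely many competitors give the term $m$. Each round is treated separately, so no step assumes that the future resembles the past.
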